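\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,pifont}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\omark}{\ding{108}}

\title{Two-sided generalization bounds for infinitely wide neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Valle-P\'erez and Louis bound the error of a classifier drawn from a Bayesian posterior by roughly $\frac1m\ln\frac1{P(S)}$, where $P(S)$ is the marginal likelihood of the $m$ training examples. On a learning curve with power law exponent $\alpha$, this overestimates the error by a factor of at least $1/(1-\alpha)$. Here we show that for Gaussian process priors, which describe infinitely wide networks, marginal likelihoods determine the error itself. From ratios of marginal likelihoods we build an estimate that, with high probability, lies within
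\[
\frac{\sqrt{\ln(1/P(S))}}{\lambda^{3/2}\,m}
\]
of the error of a single posterior draw, up to logarithmic factors. Here $\lambda$ is the smallest eigenvalue of the prior correlation matrix of the training inputs. The result holds for every kernel and data distribution, and the posterior is trained on all of the data. The resulting upper bound is never worse than the original one. On power law learning curves it is optimal with constant $1$, provided $\lambda$ does not decay too quickly, which we verify for ReLU networks on data of high intrinsic dimension. Finally, we show that the square root cannot be improved, and that no such two-sided statement holds for arbitrary priors.
\end{abstract}

\section{Introduction}

A theory of generalization should say how large the error of a trained model is, as well as guaranteeing that it is small. Valle-P\'erez and Louis (2020), whom we abbreviate to VPL, list seven desiderata for such a theory and show that a simple function-space bound meets many of them. Their Theorem 5.1 states that, with probability at least $1-\delta$ over a training set $S$ of size $m$, and $1-\gamma$ over a hypothesis $h$ drawn from the posterior,
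\begin{equation}\label{eq:vpl}
-\ln(1-\epsilon(h))<\frac{\ln\frac1{P(S)}+\Lambda}{m-1},\qquad \Lambda:=\ln\frac{m}{\delta\gamma}.
\end{equation}
They evaluate this bound with the Gaussian process (GP) priors of infinitely wide networks. They also show that it is optimal up to a constant when the learning curve is a power law and the predictive probability of a mistake is bounded away from one (their Theorem 6.4).

That constant is never $1$, for two reasons. Firstly, $\ln(1/P(S))$ accumulates losses over the whole learning curve, including its early part. Secondly, it accumulates the logarithmic loss, which exceeds the classification error. Moreover, \eqref{eq:vpl} is one-sided, so a smaller bound for one architecture does not prove that it generalizes better than another.

In this paper we address all three limitations for GP priors. After reviewing earlier work in Section~\ref{sec:existing}, we present in Section~\ref{sec:bound} a confidence interval for $\epsilon(h)$ that is computed from the training set alone. The log marginal likelihood enters its width under a square root. The main step is to show that, given a posterior draw, the training set constrains the function in every direction that matters for test predictions, whatever the data distribution. In Section~\ref{sec:optimality} we show that the bound has the optimal leading constant and, up to logarithms, the optimal width for fixed $\lambda$. We then evaluate it against the desiderata and discuss what remains open.

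\section{Comparing existing bounds}\label{sec:existing}

\subsection{Notation for the supervised learning problem}

Let $S=(z_1,\dots,z_m)$ consist of i.i.d.\ examples $z_i=(x_i,y_i)$ from a distribution $\D$ on $\mathcal X\times\{0,1\}$, and let $S_n$ denote the first $n$ of them. Unions of samples keep repeated points. The generalization error is $\epsilon(h)=\Prob_{(x,y)\sim\D}[h(x)\ne y]$. For a prior $P$, the marginal likelihood $P(S)$ is the prior probability that $h$ labels all of $S$ correctly, and the posterior is $P$ conditioned on that event. We assume $P(S)>0$ almost surely, so that the posterior is defined. Labels may be noisy.

The posterior probability of a mistake on $z$ after $n$ examples, and its mean, are
\[
u_n(z)=1-\frac{P(S_n\cup\{z\})}{P(S_n)},\qquad \bar\epsilon_n=\int u_n\,d\D .
\]

By a \emph{GP prior} we mean the law of $h(x)=\mathbf 1[f(x)>0]$, where $f$ is a jointly measurable, centred Gaussian process whose kernel satisfies $K(x,x)>0$. This is the model that VPL use, with the same Heaviside link. We write $\lambda(S)\in[0,1]$ for the smallest eigenvalue of the correlation matrix
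\[
\Big(K(x_i,x_j)\big/\sqrt{K(x_i,x_i)K(x_j,x_j)}\Big)_{i,j\le m}.
\]
Deleting examples cannot decrease $\lambda(S)$. Throughout, $m\ge8$, $\delta,\gamma\in(0,1]$, and $C,c$ are positive universal constants that may change from line to line.

\subsection{PAC-Bayes bounds}

The bound \eqref{eq:vpl} descends from McAllester (1998), and Seeger (2002) developed PAC-Bayes bounds for GP classifiers. Bounds for a single posterior draw appear in Blanchard and Fleuret (2007) and Catoni (2007), and Maurer (2025) treats Gibbs posteriors down to zero temperature. In the present setting the basic inequality is
\begin{equation}\label{eq:classic}
\E\big[P(S_n)\,(1-\epsilon(h_n))^{-n}\big]\le1,
\end{equation}
where $h_n$ is drawn from the posterior given $S_n$. It holds because $P(S_n)$ cancels the normalization of the posterior, and a fixed $h$ is consistent with $S_n$ with probability $(1-\epsilon(h))^n$. This removes $\ln m$ from \eqref{eq:vpl} but leaves the leading term unchanged.

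Priors learned from part of the data (Ambroladze et al., 2007) lead to the conditional marginal likelihood (Lotfi et al., 2022). This discards the early learning curve but still measures logarithmic loss. Mhammedi et al.\ (2019) and the Recursive PAC-Bayes bound of Wu et al.\ (2024) also work with differences between the losses of successive models. For successive Bayesian posteriors, their complexity terms are of the order of the logarithmic loss per example, whose mean is at least the error. Our estimate borrows the geometric splitting and the telescoping of Wu et al. Related multiscale arguments are used for uniformly stable algorithms by Feldman and Vondr\'ak (2019).

\subsection{Other bounds and error estimates}

Bazinet et al.\ (2026) and G\"oring et al.\ (2026) certify a network through a surrogate, and measure the disagreement between the two on additional unlabelled data. Garatti and Campi (2022) give distribution-free two-sided bounds for non-degenerate convex programs, by counting support constraints. Leave-one-out estimates for regularized models (Rahnama Rad et al., 2020), and the error of random interpolators (Chen and El Alaoui, 2026), have been analysed under assumptions on the distribution of the features. Gastpar et al.\ (2024) show that some interpolating algorithms admit no uniformly tight bound, whereas sufficiently stable ones do.

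We are not aware of an earlier distribution-free result that locates the error of an interpolating GP posterior from its training set. The difficulty is that the required stability has to be proved for arbitrary data, and certified from the sample.

\section{Two-sided marginal-likelihood generalization error bound}\label{sec:bound}

We approach the full training set by repeatedly halving the number of unused examples. Put
\[
J=\lfloor\log_2m\rfloor,\qquad n_j=m-\lfloor m/2^{j+1}\rfloor\quad(-1\le j\le J),
\]
so that $n_{-1}=0$, $n_0\ge m/2$ and $n_J=m$. Define $d_0=u_{n_0}$, and $d_j=u_{n_j}-u_{n_{j-1}}$ for $j\ge1$. Then $\bar\epsilon_m=\sum_j\int d_j\,d\D$, and $d_j$ does not depend on the examples after position $n_j$.

We estimate each integral on those later examples by a median of means (see Lugosi and Mendelson, 2019). Let $\nu=\lceil32\Lambda\rceil$. Form $\nu$ consecutive groups of size $\lfloor(m-n_j)/\nu\rfloor$ from $z_{n_j+1},\dots,z_m$, and let $\hat d_j$ be the median of the group averages of $d_j$. If $m-n_j<\nu$, set $\hat d_j=0$. Our two estimates are
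\[
\hat e(S)=\sum_{j=0}^J\hat d_j\ \text{ truncated to }[0,1],\qquad
\tilde e(S)=\text{the average of $\hat e$ over all orderings of $S$}.
\]
Both depend on the data only through marginal likelihoods of subsets of $S$. We also define
\[
\ell_j=\ln\frac{P(S_{n_{j-1}})}{P(S_{n_j})},\qquad
L(S)=m\max_{0\le j\le J}\frac{\ell_j}{n_j-n_{j-1}}\ \ge\ \ln\frac1{P(S)}.
\]

\begin{theorem}\textup{(\textbf{two-sided marginal-likelihood bound})}\label{thm:main}
For any GP prior and any distribution $\D$, each of the following statements holds with probability at least $1-\delta$ over $S$, and then with probability at least $1-\gamma$ over $h$ drawn from the posterior given $S$.

(a) We have
\[
|\epsilon(h)-\tilde e(S)|\ \le\ R(S):=\frac{C\Lambda^{7/2}}{\lambda(S)^{3/2}}\cdot\frac{\sqrt{\ln(1/P(S))}}{m},
\]
and
\[
\epsilon(h)\ \le\ B(S):=\min\Big\{\tilde e(S)+R(S),\ 1-\big(\tfrac12\delta\gamma P(S)\big)^{1/m}\Big\}.
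\]

(b) For the estimate that uses a single ordering,
\[
|\epsilon(h)-\hat e(S)|\ \le\ \frac{C\Lambda^{3}}{\lambda(S)}\cdot\frac{\sqrt{L(S)+\Lambda}}{m}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The widths are read as infinite if $\lambda(S)=0$. The second entry of the minimum makes $B(S)$ smaller than the bound \eqref{eq:vpl} on every sample. Lemma~\ref{lem:evidence} gives $\ln(1/P(S))\le m\ln(2/\sqrt{\lambda(S)})$. Hence, for fixed $\lambda(S)>0$, the width is at most of order $m^{-1/2}$ up to logarithms, even when the posterior interpolates random labels.

The theorem rests on the following property of GP posteriors. For $1\le j\le J$, let
\[
\Delta_j^2=\int\big(\sqrt{u_{n_j}}-\sqrt{u_{n_{j-1}}}\big)^2d\D .
\]

\begin{lemma}\label{lem:stable}
For any GP prior and any $\D$, with probability at least $1-e^{-2\Lambda}$ over $(S,h)$,
\[
\Delta_j^2\le\frac{C\Lambda^3(\ell_j+1)}{\lambda(S)^2\,m}\quad(1\le j\le J),
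\qquad
\big(\sqrt{\epsilon(h)}-\sqrt{\bar\epsilon_m}\big)^2\le\frac{C\Lambda^4}{\lambda(S)^2\,m}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:stable}. Note that $\ell_j$ is the KL divergence between consecutive posteriors. A PAC-Bayes bound with a data-dependent prior divides this divergence by the number of held-out examples. In Lemma~\ref{lem:stable} it is divided by $m$, however few examples are held out.

\section{Optimality of the two-sided bound}\label{sec:optimality}

\subsection{Optimality of the leading constant}

Write $\langle\epsilon(m)\rangle=\E\,\bar\epsilon_m$, and suppose $\langle\epsilon(m)\rangle\sim bm^{-\alpha}$ with $b>0$ and $0<\alpha<1$. The telescoping sum used by VPL gives
\[
\frac1m\E\ln\frac1{P(S)}=\frac1m\sum_{n<m}\E\big[-\ln(1-u_n(z_{n+1}))\big]
\ge\frac1m\sum_{n<m}\langle\epsilon(n)\rangle\sim\frac{\langle\epsilon(m)\rangle}{1-\alpha}.
\]
So the right hand side of \eqref{eq:vpl} loses at least a factor $1/(1-\alpha)$ on average. Following VPL, we compare valid bounds by their expected values.

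\begin{theorem}\label{thm:opt}
Take a GP prior and $\delta=\gamma=1/m$. Assume the power law above, and that $\Prob[\lambda(S)<m^{-\zeta}]=o(m^{-\alpha})$ for some $\zeta>0$. Assume also that either

(i) $3\zeta<1-2\alpha$, or

(ii) $3\zeta<1-\alpha$ and $\E\ln(1/P(S))=O(m^{1-\alpha})$.

\noindent Then $\E B(S)\sim\langle\epsilon(m)\rangle$. Every non-negative bound $B'$ that is valid at the same confidence levels has $\E B'(S)\ge(1-o(1))\,\E B(S)$.
\end{theorem}

\begin{proof}
A valid bound fails with probability at most $2/m$, so its mean is at least $\langle\epsilon(m)\rangle-2/m$. In the other direction, $B\le1$ always, and $B\le\epsilon(h)+2R$ on the event in Theorem~\ref{thm:main}(a). Therefore
\[
\E B\le\langle\epsilon(m)\rangle+\frac2m+\Prob[\lambda(S)<m^{-\zeta}]+2\,\E\big[R\,\mathbf 1[\lambda(S)\ge m^{-\zeta}]\big].
\]
Up to logarithms, the last term is $O(m^{(3\zeta-1)/2})$ by Lemma~\ref{lem:evidence}. In case (ii) it is also $O(m^{(3\zeta-1-\alpha)/2})$ up to logarithms, by Jensen's inequality. In either case it is $o(m^{-\alpha})$.
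\end{proof}

The second condition in (ii) says only that \eqref{eq:vpl} is tight up to a constant, and it holds under the hypotheses of Theorem 6.4 of VPL. Case (i) needs no condition on the predictive probabilities. The assumption on $\lambda(S)$ involves only the inputs, and it can be checked for standard networks.

\begin{proposition}\label{prop:relu}
Let $K$ be the kernel of an infinitely wide, fully connected ReLU network without biases and with $D\ge1$ hidden layers. Suppose that the cosine $t$ of the angle between two independent inputs satisfies $\Prob[|t|>1-v]\le C_0v^{d/2}$ for all $0<v\le1$, where $C_0\ge1$ and $d>0$. Then there is $c_0=c_0(C_0,d,D)>0$ such that, for every $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\lambda(S)\ge c_0\,(\eta/m^2)^{3/d}\,(\ln m)^{-3/2}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:relu}. The exponent $d$ plays the role of an intrinsic dimension. For these networks, any $\zeta>3(2+\alpha)/d$ satisfies the eigenvalue assumption of Theorem~\ref{thm:opt}. In particular, whenever the learning curve has exponent $\alpha<1/2$ and $d>9(2+\alpha)/(1-2\alpha)$, the bound is asymptotically exact with no further assumption on the labels. Without any power law, the width $R(S)$ is $O(m^{-1/2+9/d})$ in probability, up to logarithms.

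\subsection{Optimality of the width}

\begin{proposition}\label{prop:lower}
For all integers $m,k$ with $100\le k\le m/4$, there are a GP prior and a noiseless $\D$ with the following property. For every function $e(S)$, with probability at least $1/2$,
\[
\lambda(S)=\tfrac12,\qquad \ln\frac1{P(S)}\le3k\ln m,\qquad |\epsilon(h)-e(S)|\ge c\,\frac{\sqrt k}{m}.
\]
\end{proposition}

Thus the factor $\sqrt{\ln(1/P(S))}/m$ is optimal up to logarithms. The proof is in Appendix~\ref{app:lower}.

The same example shows how much can be gained. Fix $q=k/m$ and let $m$ grow. The error tends to $2q(1-q)$, and so does $B(S)$. The bound \eqref{eq:vpl} tends to $1-q^q(1-q)^{1-q}$, as does its conditional version with any fixed fraction of the data held out. The ratio of these two limits diverges as $q\to0$.

Some restriction on the prior is necessary for a two-sided result. Take uniform inputs on a very large finite domain. Mix a point mass on the target with the uniform prior on all labellings, with weights in the ratio $2^{-m}:1$. Given $m$ distinct inputs, the two components have equal posterior weight. So $\epsilon(h)$ is either $0$ or close to $1/2$, with about equal probability, and no function of $S$ can locate it.

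\section{Evaluating the two-sided bound against the seven desiderata}

We use \cmark\ for a desideratum of VPL that is met, \xmark\ for one that is not, and \omark\ for one that is met in part.

\begin{itemize}
\item \textbf{D.1--D.3} \cmark\ Any change of dataset, training set size or kernel that moves the error by more than the widths of the intervals is provably detected, with the correct sign.
\item \textbf{D.4} \xmark\ The result concerns Bayesian inference and does not distinguish between optimizers.
\item \textbf{D.5} \omark\ The bound is non-vacuous, never worse than \eqref{eq:vpl}, and asymptotically exact under the conditions of Theorem~\ref{thm:opt}. We have not optimized constants or logarithms and have run no experiments, so we claim no numerical gain at the sample sizes of current benchmarks.
\item \textbf{D.6} \omark\ Part (b) needs $O(\ln m)$ posteriors with their marginal likelihoods, at most $2m$ predictive probabilities, and one eigenvalue. As with \eqref{eq:vpl}, the Gaussian integrals must be approximated in practice.
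\item \textbf{D.7} \cmark\ For exact inference in the GP model, the result is rigorous for every data distribution.
\end{itemize}

\section{Discussion}

\subsection{Why the bound is tight}

Two properties of the posterior work together. The first is log-concavity, which turns curvature supplied by the training examples into concentration. This is familiar from the analysis of the perceptron with random inputs (Shcherbina and Tirozzi, 2003). The second is that the marginal likelihood decreases as examples are added. Conditioning on a posterior draw tilts the law of the training set by $1/P(S)$, and this tilt favours larger sets. So, although the draw depends on the training set, it feels at least as much curvature as it would from an independent sample of examples consistent with it (Lemma~\ref{lem:curv}). This takes the place of assumptions on the data.

\subsection{Future work}

The main limitation is the dependence on $\lambda(S)$. It makes the interval uninformative for repeated inputs, and for smooth kernels in low dimension. We do not know whether it can be removed. It would also be valuable to treat finite-width networks, whose posteriors are not log-concave, and networks trained by gradient descent.

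\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

J. Albert and S. Chib. Bayesian analysis of binary and polychotomous response data. \emph{JASA}, 88, 1993.

A. Ambroladze, E. Parrado-Hern\'andez and J. Shawe-Taylor. Tighter PAC-Bayes bounds. \emph{NIPS 19}, 2007.

F. Bach. Sharp analysis of low-rank kernel matrix approximations. \emph{COLT}, 2013.

D. Bakry and M. \'Emery. Diffusions hypercontractives. \emph{S\'eminaire de Probabilit\'es XIX}, 1985.

M. Bazinet, V. Zantedeschi and P. Germain. Bound to disagree: generalization bounds via certifiable surrogates. arXiv:2602.23128, 2026.

G. Blanchard and F. Fleuret. Occam's hammer. \emph{COLT}, 2007.

H. Brascamp and E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 1976.

O. Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS, 2007.

A. Chen and A. El Alaoui. How abundant are good interpolators? arXiv:2606.06469, 2026.

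Y. Cho and L. Saul. Kernel methods for deep learning. \emph{NIPS}, 2009.

V. Feldman and J. Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. \emph{COLT}, 2019.

S. Garatti and M. Campi. Risk and complexity in scenario optimization. \emph{Math. Program.}, 191, 2022.

M. Gastpar, I. Nachum, J. Shafer and T. Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024.

N. G\"oring, S. Zhang, B. DeMoss and A. Louis. Escaping parameter space: tight generalization bounds via representation quality. arXiv:2610.23729, 2026.

M. Gromov and V. Milman. A topological application of the isoperimetric inequality. \emph{Amer. J. Math.}, 105, 1983.

T. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56, 1960.

J. Lee, Y. Bahri, R. Novak, S. Schoenholz, J. Pennington and J. Sohl-Dickstein. Deep neural networks as Gaussian processes. \emph{ICLR}, 2018.

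S. Lotfi, P. Izmailov, G. Benton, M. Goldblum and A. Wilson. Bayesian model selection, the marginal likelihood, and generalization. arXiv:2202.11678, 2022.

G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.}, 19, 2019.

A. Maurer. Generalization of the Gibbs algorithm with high probability at low temperatures. arXiv:2502.11071, 2025.

D. McAllester. Some PAC-Bayesian theorems. \emph{COLT}, 1998.

Z. Mhammedi, P. Gr\"unwald and B. Guedj. PAC-Bayes un-expected Bernstein inequality. \emph{NeurIPS}, 2019.

K. Rahnama Rad, W. Zhou and A. Maleki. Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. arXiv:2003.01770, 2020.

M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. \emph{JMLR}, 3, 2002.

M. Shcherbina and B. Tirozzi. Rigorous solution of the Gardner problem. \emph{Comm. Math. Phys.}, 234, 2003.

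J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

G. Valle-P\'erez and A. Louis. Generalization bounds for deep learning. arXiv:2012.04115, 2020.

V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16, 1971.

Y.-S. Wu, Y. Zhang, B.-E. Ch\'erief-Abdellatif and Y. Seldin. Recursive PAC-Bayes: a frequentist approach to sequential prior updates with no information loss. \emph{NeurIPS}, 2024.
\par}

\appendix
\section{Proofs}

We repeatedly use $e^\Lambda\ge m\ge8$. Besides the inequalities of Markov, Chebyshev, Hoeffding and Bernstein, we need the following published results.

\begin{description}
\item[(H)] (Harris, 1960.) Under a product measure on the subsets of a finite set, an increasing function and a decreasing function have non-positive covariance.
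\item[(MC)] (Tropp, 2012, Theorem 1.1.) If $X_i$ are independent positive semidefinite $N\times N$ matrices with $\|X_i\|\le a$ and $\E\sum_iX_i=I$, then $\Prob[\lambda_{\min}(\sum_iX_i)\le\frac12]\le Ne^{-1/(8a)}$.
\item[(BL)] (Brascamp and Lieb, 1976.) If $d\mu\propto e^{-U}dw$, with $U$ smooth and $\nabla^2U\succeq I$, then $\Var_\mu F\le\E_\mu[\nabla F^\top(\nabla^2U)^{-1}\nabla F]$ for Lipschitz $F$.
\item[(LS)] (Bakry and \'Emery, 1985.) For such $\mu$, and any probability measure $\mu'$ with a smooth positive density, $KL(\mu'\|\mu)\le\frac12\E_{\mu'}|\nabla\ln(d\mu'/d\mu)|^2$.
\end{description}

\subsection{A smooth representation of the posterior}\label{app:rep}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$ and $V=-\ln\Phi$. Then $V''(g)=(\phi/\Phi)(g+\phi/\Phi)$, and
\begin{equation}\label{eq:V}
0<V''<1,\qquad V'^2\le2V,\qquad V(g)\le C(1+g^2),\qquad \frac{\phi^2}{\Phi V''}\le C\bar\Phi .
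\end{equation}
For the first property, let $\xi$ be standard normal. Then $g+\phi/\Phi=\E[g-\xi\mid\xi<g]>0$ and $1-V''(g)=\Var(\xi\mid\xi<g)>0$. The next two follow from $V\ge0$ and $V''\le1$. For the last, the ratio of the left side to $\bar\Phi$ is $\phi/((g+\phi/\Phi)\bar\Phi)$. It is continuous and tends to $1$ as $g\to\infty$. It tends to $0$ as $g\to-\infty$, because there $g+\phi/\Phi\sim1/|g|$.

Fix $N$ labelled points whose correlation matrix is $\succeq\lambda_0I$, with $\lambda_0>0$. The variables
\[
F_i=(2y_i-1)f(x_i)/\sqrt{K(x_i,x_i)}
\]
have a covariance matrix $G\succeq\lambda_0I$ with unit diagonal. Almost surely, $h$ is correct on point $i$ exactly when $F_i>0$. Choose $v_i\in\mathbb R^N$ with Gram matrix $G/\lambda_0-I$, so that $|v_i|^2=1/\lambda_0-1$. Then, jointly in law,
\[
F_i=\sqrt{\lambda_0}\,(g_i+\xi_i),\qquad g_i=\langle v_i,w\rangle,
\]
where $w$ and $\xi$ are independent with the standard Gaussian law $\mathcal N$ on $\mathbb R^N$. This is the latent variable form of a probit model (Albert and Chib, 1993).

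For a subset $A$ of the points, $P(A)=\int\prod_{i\in A}\Phi(g_i)\,d\mathcal N$. Under the posterior given $A$, the vector $w$ has law $\mathcal N_A$, where for any probability measure $\mu$ we define
\[
d\mu_A\ \propto\ \prod_{i\in A}\Phi(g_i)\,d\mu .
\]
Given $w$, mistakes on the points $i\notin A$ are independent, with probabilities $\bar\Phi(g_i)$.

\begin{lemma}\label{lem:evidence}
If $\lambda(A)\ge\lambda_0>0$, then
\[
\ln\frac1{P(A)}\le|A|\ln\frac2{\sqrt{\lambda_0}},\qquad
\sum_{i\in A}\ln\frac{P(A\setminus i)}{P(A)}\le\frac1{\lambda_0}\ln\frac1{P(A)}.
\]
\end{lemma}

\begin{proof}
Use the representation on the points of $A$. Since $\det G\le1$, the density of $F$ is at least $(2\pi)^{-|A|/2}e^{-|F|^2/(2\lambda_0)}$. Integrating over the positive orthant gives the first claim. By (LS) and \eqref{eq:V},
\[
\ln\frac{P(A\setminus i)}{P(A)}-\E_{\mathcal N_A}V(g_i)=KL(\mathcal N_A\|\mathcal N_{A\setminus i})\le|v_i|^2\,\E_{\mathcal N_A}V(g_i).
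\]
Now sum over $i$, using $1+|v_i|^2=1/\lambda_0$ and
\[
\sum_{i\in A}\E_{\mathcal N_A}V(g_i)=\ln\frac1{P(A)}-KL(\mathcal N_A\|\mathcal N)\le\ln\frac1{P(A)}.\qedhere
\]
\end{proof}

\subsection{Curvature at a posterior draw}

Write $H_i=V''(g_i)v_iv_i^\top$. This matrix depends on $w$, and $0\preceq H_i\preceq I/\lambda_0$.

\begin{lemma}\label{lem:curv}
Suppose $N\le2m$. Let $T$ be a subset of the $N$ points, let $|T|/2\le n<|T|$, and let $\mu$ be any probability measure on $\mathbb R^N$. Draw $A$ uniformly from the $n$-subsets of $T$, and then draw $w\sim\mu_A$. With probability at least $1-e^{-17\Lambda}$,
\begin{equation}\label{eq:curv}
\sum_{i\in T}\Phi(g_i)H_i\ \preceq\ \rho\Big(I+\sum_{i\in A}H_i\Big),\qquad \rho=\frac{320\Lambda}{\lambda_0}.
\end{equation}
\end{lemma}

\begin{proof}
First let $A$ contain each point of $T$ independently with probability $p=n/|T|$, and draw $w\sim\mu_A$. Given $w$, the probability of $A$ is proportional to
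\[
\frac1{Z(A)}\prod_{i\in A}p\,\Phi(g_i)\prod_{i\in T\setminus A}(1-p),\qquad
Z(A)=\int\prod_{i\in A}\Phi(g_i)\,d\mu .
\]
This is a product measure $\pi_w$ reweighted by $1/Z(A)$. Its inclusion probabilities are
\[
q_i=\frac{p\,\Phi(g_i)}{p\,\Phi(g_i)+1-p}\ge\frac{\Phi(g_i)}2 .
\]
The weight $1/Z(A)$ is increasing in $A$. For fixed $w$, the indicator that \eqref{eq:curv} fails is decreasing in $A$. By (H), the conditional probability of failure is at most its probability under $\pi_w$.

Under $\pi_w$ we use the usual regularized subsampling argument (compare Bach, 2013). Put $t=\rho/2$, $\bar H=\sum_{i\in T}q_iH_i$ and $W=(\bar H+tI)^{-1/2}$. Apply (MC) to the matrices $\mathbf 1[i\in A]WH_iW$, together with $\lceil\lambda_0t\rceil$ equal deterministic matrices summing to $tW^2$. Each has norm at most $1/(\lambda_0t)$, and the expected sum is $I$. Except with probability $Ne^{-20\Lambda}$, we obtain $\sum_{i\in A}H_i+tI\succeq\frac12(\bar H+tI)$. Hence
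\[
\tfrac12\sum_{i\in T}\Phi(g_i)H_i\preceq\bar H\preceq tI+2\sum_{i\in A}H_i,
\]
which implies \eqref{eq:curv} because $t\ge2$.

Finally, $n$ is a mode of $|A|$, so $\Prob[|A|=n]\ge1/(2m+1)$. Conditioning on this event gives the law in the statement. The failure probability is then at most $2m(2m+1)e^{-20\Lambda}\le e^{-17\Lambda}$.
\end{proof}

For a function $F$ of $w$, define
\[
\Gamma(F)=\nabla F^\top\Big(I+\sum_{i\in A}H_i\Big)^{-1}\nabla F\ \le\ |\nabla F|^2 .
\]
If $\mu$ satisfies the hypothesis of (BL), then $\Var_{\mu_A}F\le\E_{\mu_A}\Gamma(F)$. Furthermore, wherever \eqref{eq:curv} holds, all real coefficients $a_i$ satisfy
\begin{equation}\label{eq:gamma}
\Gamma\Big(\sum_{i\in T}a_i\bar\Phi(g_i)\Big)\le C\rho\sum_{i\in T}a_i^2\,\bar\Phi(g_i).
\end{equation}
To see this, write the gradient as $-M\beta$. Here $M$ has columns $\sqrt{\Phi(g_i)V''(g_i)}\,v_i$, and $\beta_i=a_i\phi(g_i)/\sqrt{\Phi(g_i)V''(g_i)}$. The left side of \eqref{eq:curv} is $MM^\top$, so $\Gamma\le\rho|\beta|^2$. The last inequality in \eqref{eq:V} then gives \eqref{eq:gamma}.

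\subsection{Stability and concentration on a ghost sample}

Let $S'\sim\D^{m'}$ be independent of $(S,h)$. This sample is used only in the proof. Write $\Delta_j'$, $\epsilon'(h)$ and $\bar\epsilon_m'$ for the quantities obtained by integrating over the empirical distribution of $S'$ in place of $\D$.

\begin{lemma}\label{lem:ghost}
Let $1/m\le\lambda_0\le1$, $1\le m'\le m/2$ and $1\le j\le J$. For each of the inequalities
\begin{align}
m'\Delta_j'^2&\le C\Lambda^2(\ell_j+1)/\lambda_0,\label{eq:g1}\\
m'\big(\sqrt{\epsilon'(h)}-\sqrt{\bar\epsilon_m'}\big)^2&\le C\Lambda^3/\lambda_0,\label{eq:g2}
\end{align}
the probability that it fails while $\lambda(S\cup S')\ge\lambda_0$ is at most $e^{-5\Lambda}$.
\end{lemma}

\begin{proof}[Proof of \eqref{eq:g1}]
Let $Q=S_{n_j}\setminus S_{n_{j-1}}$ and $T=S_{n_{j-1}}\cup S'$. Condition on $Q$ and on the unordered collection $T$. We may assume $\lambda(T\cup Q)\ge\lambda_0$, and we use Appendix~\ref{app:rep} on these points. By exchangeability, $A=S_{n_{j-1}}$ is a uniform subset of $T$ of size $n_{j-1}\ge|T|/2$.

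We add the examples in $Q$ gradually. Put $V_Q=\sum_{i\in Q}V(g_i)$, and let $d\mu^s\propto e^{-sV_Q}d\mathcal N$ for $s\in[0,1]$. These measures satisfy the hypothesis of (BL) and do not depend on $A$. A subscript $s$ denotes moments under $\mu^s_A$. For $i\in T\setminus A$, the quantity $\E_s\bar\Phi(g_i)$ equals $u_{n_{j-1}}$ at that point when $s=0$, and $u_{n_j}$ when $s=1$. Define the vector $\theta(s)$ by
\[
\theta_i(s)=\sqrt{\E_s\bar\Phi(g_i)+1/m},\qquad i\in T\setminus A .
\]

For a unit vector $a$ and a fixed $s$,
\[
\langle a,\theta'(s)\rangle=-\Cov_s(F,V_Q),\qquad F=\sum_{i\in T\setminus A}\frac{a_i}{2\theta_i(s)}\bar\Phi(g_i).
\]
We have $|\nabla F|^2\le m^3$ everywhere, since $\theta_i^{-2}\le m$, $|v_i|^2\le m$ and $m'\le m$. Let $b_s(A)$ be the $\mu^s_A$-probability that \eqref{eq:curv} fails. By (BL) and \eqref{eq:gamma}, $\Var_sF\le C\rho+m^3b_s(A)$. Maximizing over $a$ gives
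\begin{equation}\label{eq:speed}
|\theta'(s)|^2\le\big(C\rho+m^3b_s(A)\big)\Var_sV_Q .
\end{equation}

Set $s_0=m^{-4}$, so that $\int_0^1ds/(s+s_0)\le C\Lambda$. Lemma~\ref{lem:curv} gives $\E\,b_s(A)\le e^{-17\Lambda}$ for each $s$. By Markov's inequality, except with probability $m^3e^{-17\Lambda}\le e^{-5\Lambda}$,
\begin{equation}\label{eq:int1}
\int_0^1\frac{C\rho+m^3b_s(A)}{s+s_0}\,ds\le C\rho\Lambda .
\end{equation}

Next let $\psi(s)=\ln\E_0e^{-sV_Q}$. Then $\psi(0)=0$, $\psi(1)=-\ell_j$, $\psi'=-\E_sV_Q\le0$ and $\psi''=\Var_sV_Q$. Therefore
\begin{equation}\label{eq:int2}
\int_0^1(s+s_0)\Var_sV_Q\,ds=(1+s_0)\psi'(1)-s_0\psi'(0)-\psi(1)\le\ell_j+s_0\,\E_0V_Q .
\end{equation}
To bound the last term, note that $KL(\mathcal N_A\|\mathcal N)\le\ln(1/P(A))$ and $\int e^{|w|^2/4}d\mathcal N=2^{N/2}$. The variational formula for relative entropy and Lemma~\ref{lem:evidence} give
\[
\tfrac14\E_0|w|^2\le\ln\frac1{P(A)}+\frac N2\ln2\le Cm^2 .
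\]
Since $V(g_i)\le C(1+m|w|^2)$ and $|Q|\le m$, it follows that $s_0\E_0V_Q\le C$.

Combining \eqref{eq:speed}--\eqref{eq:int2} by Cauchy--Schwarz gives $|\theta(1)-\theta(0)|^2\le C\rho\Lambda(\ell_j+1)$. Dropping $1/m$ from the definition of $\theta_i$ changes each of the two vectors by at most $1$ in norm. This proves \eqref{eq:g1}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:g2}]
Now take $T=S\cup S'$, $A=S$ and $\mu=\mathcal N$. Condition on the unordered collection $T$, with $\lambda(T)\ge\lambda_0$. Put
\[
U=\sum_{i\in T\setminus A}\bar\Phi(g_i),\qquad F=\sqrt{U+1}.
\]
Where \eqref{eq:curv} holds, \eqref{eq:gamma} gives $\Gamma(F)\le a^2$, with $a=C\sqrt\rho\ge1$. Elsewhere $\Gamma(F)\le m^3$. Let $b(A)$ be the $\mathcal N_A$-probability that \eqref{eq:curv} fails. By Lemma~\ref{lem:curv} and Markov's inequality, $m^3b(A)\le e^{-6\Lambda}$ except with probability $e^{-8\Lambda}$. Fix such an $A$.

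We use the iteration of Gromov and Milman (1983). Let $t_0$ be a median of $F$ under $\mathcal N_A$. For $t\ge t_0$, the function $\min\{(F-t)_+,3a\}$ vanishes with probability at least $1/2$. Applying (BL) to it gives
\[
\tfrac92a^2\,\mathcal N_A[F>t+3a]\le a^2\,\mathcal N_A[F>t]+e^{-6\Lambda}.
\]
Iterate this $\lceil4\Lambda\rceil$ times, and treat $-F$ in the same way. We obtain $|F-t_0|\le Ca\Lambda$ except with probability $4e^{-6\Lambda}$. As $1\le F\le\sqrt m$, we also have $\|F-t_0\|_{L^2(\mathcal N_A)}\le Ca\Lambda$. Since $\|F\|_{L^2(\mathcal N_A)}^2=m'\bar\epsilon_m'+1$, it follows that
\[
\big|\sqrt U-\sqrt{m'\bar\epsilon_m'}\big|\le Ca\Lambda
\]
except with probability $4e^{-6\Lambda}$.

Given $w$, the count $m'\epsilon'(h)$ is a sum of independent Bernoulli variables with total mean $U$. By Bernstein's inequality, $|\sqrt{m'\epsilon'(h)}-\sqrt U|\le C\sqrt\Lambda$ except with probability $e^{-8\Lambda}$. The three failure probabilities sum to at most $e^{-5\Lambda}$, and $a^2\Lambda^2\le C\Lambda^3/\lambda_0$.
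\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

We first show that the observed eigenvalue $\lambda(S)$ controls the unobserved $\lambda(S\cup S')$.

\begin{lemma}\label{lem:extend}
Let $0<\lambda_1\le1$, and let $r,m'$ be positive integers with $rm'\le\lambda_1m/64$. Call $S$ \emph{extendable} if $\Prob[\lambda(S\cup S')\ge\lambda_1/2\mid S]\ge1/2$. Then
\[
\Prob[\lambda(S)\ge\lambda_1\text{ and $S$ is not extendable}]\le2(3/4)^r .
\]
\end{lemma}

\begin{proof}
Let $T$ have at least two points, and let $a$ be a unit eigenvector for $\lambda=\lambda(T)$. If $a_i^2\le1/2$, deleting coordinate $i$ leaves a vector with Rayleigh quotient
\[
\frac{\lambda-2\lambda a_i^2+a_i^2}{1-a_i^2}\le\lambda+2a_i^2 .
\]
If $a_i^2>1/2$, then $\lambda(T\setminus i)\le1\le\lambda+2a_i^2$ anyway. So $\sum_i(\lambda(T\setminus i)-\lambda(T))\le2$, and every term is non-negative.

Delete $rm'$ uniformly chosen points from $S$, one at a time, and call the remainder $S^-$. At least $m/2$ points are available at each step. Hence, for fixed $S$ and $S'$,
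\[
\E\big[\lambda(S^-\cup S')-\lambda(S\cup S')\big]\le4rm'/m\le\lambda_1/16 .
\]
So the event $\mathcal E=\{\lambda(S\cup S')<\lambda_1/2,\ \lambda(S^-\cup S')\ge\lambda_1\}$ has probability at most $1/8$ given $S$. By Markov's inequality, with probability at least $1/2$ over the deletion, $\Prob_{S'}[\mathcal E]\le1/4$. If $S$ is not extendable, this implies
\begin{equation}\label{eq:fragile}
\Prob_{S'}[\lambda(S^-\cup S')<\lambda_1]\ge1/4 .
\end{equation}

Thus the probability in the lemma is at most twice the probability that both $\lambda(S)\ge\lambda_1$ and \eqref{eq:fragile} hold. Now \eqref{eq:fragile} depends only on $S^-$. Given $S^-$, the deleted points form $r$ independent copies of $S'$. If $\lambda(S)\ge\lambda_1$, then adding any one of these copies to $S^-$ leaves the eigenvalue at least $\lambda_1$. Under \eqref{eq:fragile}, this has probability at most $(3/4)^r$.
\end{proof}

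\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Put $r=\lceil17\Lambda\rceil$, so that $2(3/4)^r\le e^{-4\Lambda}$. If $\lambda(S)<128r/m$, both claimed bounds exceed $1$ for large $C$, and there is nothing to prove. Otherwise there is a number $\lambda_1=2^{-i}\in[64r/m,1]$ with $\lambda_1\le\lambda(S)<2\lambda_1$.

Fix one such dyadic value, and take
\[
\lambda_0=\lambda_1/2,\qquad m'=\lfloor\lambda_1m/(64r)\rfloor\ge c\lambda_1m/\Lambda .
\]
We symmetrize as in Vapnik and Chervonenkis (1971). If a $[0,1]$-valued function has mean $p>0$ and average $\hat p$ on $S'$, then
\[
\E(\sqrt{\hat p}-\sqrt p)^2\le\Var(\hat p)/p\le1/m' .
\]
So $|\sqrt{\hat p}-\sqrt p|\le4/\sqrt{m'}$ with probability at least $15/16$, and this is also true if $p=0$. Given $(S,h)$, we apply this to the function that defines $\Delta_j^2$, or to the two functions that define $\epsilon(h)$ and $\bar\epsilon_m$.

Suppose $S$ is extendable, and the unprimed version of \eqref{eq:g1} or \eqref{eq:g2} fails with a sufficiently enlarged constant. Then, with probability at least $\frac12-\frac2{16}\ge\frac14$ over $S'$, the primed version fails and $\lambda(S\cup S')\ge\lambda_0$. By Lemma~\ref{lem:ghost}, each of these $J+1$ events for $(S,h)$ has probability at most $4e^{-5\Lambda}\le e^{-4\Lambda}$.

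Add the event in Lemma~\ref{lem:extend}, and take a union over the at most $\log_2m$ dyadic values. The total probability is at most $m^2e^{-4\Lambda}\le e^{-2\Lambda}$. Outside these events, we use $m'\lambda_0\ge c\lambda(S)^2m/\Lambda$ to obtain the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

It suffices to bound the failure probability over the pair $(S,h)$ by $\delta\gamma$. Markov's inequality then gives the nested statement. Write
\[
\lambda=\lambda(S),\qquad Y=\ln\frac1{P(S)},\qquad \kappa=\frac{L(S)+\Lambda}{m},
\]
and recall that $Y\le L(S)$. The bounds involving $\lambda$ are trivial when $\lambda=0$.

\begin{proof}[Proof of (b)]
By \eqref{eq:classic} and Markov's inequality, $m\epsilon(h)\le Y+4\Lambda$ except with probability $e^{-4\Lambda}$. Applying Jensen's inequality to the posterior average in \eqref{eq:classic} similarly gives $n_j\bar\epsilon_{n_j}\le Y+4\Lambda$, for each $0\le j\le J$. Outside these $J+2$ events,
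\begin{equation}\label{eq:crude}
\epsilon(h)\le C\kappa,\qquad \bar\epsilon_{n_j}\le C\kappa\quad(0\le j\le J).
\end{equation}

Now condition on $S_{n_j}$, and put $k_j=m-n_j$. Suppose $k_j\ge\nu$, so that each group has at least $(k_j+1)/(2\nu)$ points. By Markov's or Chebyshev's inequality, each group average is, with probability at least $3/4$, within
\[
t_j=C\min\Big\{\int|d_j|\,d\D,\ \Big(\frac{\Lambda}{k_j+1}\int d_j^2\,d\D\Big)^{1/2}\Big\}
\]
of $\int d_j\,d\D$. By Hoeffding's inequality, the same holds for the median $\hat d_j$, except with probability $e^{-\nu/8}\le e^{-4\Lambda}$. If $k_j<\nu$, then $\hat d_j=0$ is within $t_j$ deterministically.

Assume that all these events hold, together with the conclusion of Lemma~\ref{lem:stable}. The probability that any of them fails is at most
\[
(2J+3)e^{-4\Lambda}+e^{-2\Lambda}\le e^{-\Lambda}=\delta\gamma/m .
\]

Since $\int d_0^2\,d\D\le\bar\epsilon_{n_0}$, we have $t_0\le C\sqrt{\Lambda\kappa/m}$. For $j\ge1$, factor $d_j$ as a difference of squares and use \eqref{eq:crude}. This gives
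\[
\int d_j^2\,d\D\le4\Delta_j^2,\qquad \int|d_j|\,d\D\le C\Delta_j\sqrt\kappa .
\]
If $\ell_j<1$, we use the second bound. If $\ell_j\ge1$, we use the first, noting that $n_j-n_{j-1}\le k_j+1$ implies $\ell_j/(k_j+1)\le\kappa$. In both cases Lemma~\ref{lem:stable} gives
\[
t_j\le\frac{C\Lambda^2}{\lambda}\sqrt{\frac\kappa m}.
\]
By Lemma~\ref{lem:stable} and \eqref{eq:crude}, the same quantity bounds
\[
|\epsilon(h)-\bar\epsilon_m|=\big|\sqrt{\epsilon(h)}-\sqrt{\bar\epsilon_m}\big|\,\big(\sqrt{\epsilon(h)}+\sqrt{\bar\epsilon_m}\big).
\]
Summing these $J+2\le C\Lambda$ errors proves (b), because truncating to $[0,1]$ cannot increase the error.
\end{proof}

\begin{proof}[Proof of (a)]
Reordering $S$ changes neither the joint law of $(S,h)$ nor the values of $Y$ and $\lambda$. So the fraction of orderings for which (b) fails has mean at most $\delta\gamma/m$. Except with probability $\delta\gamma/2$, this fraction is at most $2/m$.

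Fix $S$, and let $\E_{\rm ord}$ denote the average over its orderings. Apply Lemma~\ref{lem:evidence} to the set of the first $n+1$ points, of which the last is a uniformly chosen member. For $n\ge m/2$ we obtain
\[
\E_{\rm ord}\ln\frac{P(S_n)}{P(S_{n+1})}\le\frac{Y}{\lambda(n+1)}\le\frac{2Y}{\lambda m}.
\]
Also $\ell_0/n_0\le2Y/m$. Bounding the maximum in $L(S)$ by a sum gives $\E_{\rm ord}L(S)\le2(J+1)Y/\lambda$. Since the process is centred, $Y\ge\ln2$. Hence
\[
\E_{\rm ord}\sqrt{L(S)+\Lambda}\le C\sqrt{\Lambda Y/\lambda}.
\]
Averaging (b) over the orderings now gives
\[
|\epsilon(h)-\tilde e(S)|\le\frac{C\Lambda^{7/2}\sqrt Y}{\lambda^{3/2}m}+\frac2m,
\]
and the last term is absorbed into $C$.

Finally, by \eqref{eq:classic}, $(1-\epsilon(h))^m\ge\frac12\delta\gamma P(S)$ except with probability $\delta\gamma/2$. This gives the second entry of $B(S)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:relu}}\label{app:relu}

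\begin{proof}
As a function of the cosine $t$, the correlation kernel is the $D$-fold composition of
\[
\chi(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}
\]
(Cho and Saul, 2009; Lee et al., 2018). We have $\chi(0)=1/\pi$, $\chi'(0)=1/2$ and $\chi''(t)=1/(\pi\sqrt{1-t^2})$. So the Taylor coefficients of $\chi$ are non-negative, and the coefficient of $t^i$ is at least $c\,i^{-5/2}$ for even $i\ge2$. Because the linear coefficient is $1/2$, the coefficients $a_i$ of the composition are at least $2^{1-D}$ times those of $\chi$. Hence $\sum_{i\ge i_0}a_i\ge c\,2^{-D}i_0^{-3/2}$ for every $i_0\ge1$.

Take $v=(\eta/(C_0m^2))^{2/d}$. With probability at least $1-\eta$, all pairs of training inputs have $|t|\le1-v$. Every entrywise power of the matrix of cosines is positive semidefinite. For $i\ge i_0=\lceil\ln(2m)/v\rceil$, the $i$th power has unit diagonal and off-diagonal entries of size at most $1/(2m)$, so it is $\succeq I/2$. Therefore $\lambda(S)\ge\frac12\sum_{i\ge i_0}a_i$, which gives the claim.
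\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
Let the inputs be uniform on $\{1,\dots,N\}$, where $N$ is a multiple of $m$. Let the target be $0$ on a fraction $q=k/m$ of them, and $1$ on the rest. Take $f(x)=w+\xi_x$, with $w$ and the $\xi_x$ independent standard normals. Then $p=\Phi(-w)$ is uniform on $[0,1]$. Given $p$, the labels $h(x)$ are independent and equal $0$ with probability $p$.

As $N\to\infty$ with $m$ fixed, the training inputs are distinct with probability tending to one, and $\epsilon(h)-q-(1-2q)p\to0$ in probability. When the inputs are distinct and $s$ of them have label $0$,
\[
\lambda(S)=\tfrac12,\qquad \frac1{P(S)}=(m+1)\binom ms .
\]
By Chebyshev's inequality, $k/2\le s\le2k$ with probability at least $0.96$. In that case $\ln(1/P(S))\le3k\ln m$. By Stirling's formula, the posterior density $(m+1)\binom msp^s(1-p)^{m-s}$ of $p$ is then at most $Cm/\sqrt k$.

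Since $1-2q\ge1/2$, the posterior probability that $q+(1-2q)p$ lies within $2c\sqrt k/m$ of $e(S)$ is at most $1/4$ when $c$ is small enough. Taking $N$ large, independently of $e$, completes the proof.
\end{proof}

\end{document}
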